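# Properly Learning Top-Down Tree Transducers from Queries Is Doubly Exponential in the Domain Automaton

Claude

*Autonomous unpublished manuscript*

## Abstract

Boiret, Lemay and Niehren (2016) showed how to learn deterministic top-down tree transducers from examples on a given regular domain, and suggested extending their algorithm to learning with membership and equivalence queries. We prove that no such extension is polynomial if its hypotheses are top-down transducers with inspection, however large. Over suitable fixed alphabets, for a domain automaton with $n$ states and a target of size $m\ge n^n$, the worst-case number of queries is
$$2^{2^{\Theta(n\log n)}}\cdot m\log m .$$
Exponentially many queries are already needed when the domain automaton, the input trees and the number of residuals of the target all grow linearly. The upper bound counts queries, not time. It rests on a Helly-type theorem: if a transformation agrees on every $K$ inputs with one of finitely many top-down transducers, then it is top-down definable, where $K$ depends on the domain alone.

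**Keywords:** Tree Transducers, Domain Inspection, Query Learning, Lower Bounds

## 1. Introduction

A schema for structured documents often forces the same information to appear in several places. A program that transforms such documents may read whichever copy it likes. This paper shows that such freedom can make it very costly to infer the program by questioning a user.

We consider deterministic top-down tree transducers (DTops). Building on the earliest normal form of Engelfriet et al. (2009), Lemay et al. (2010) learned DTops from examples on path-closed domains. Boiret et al. (2016) extended this to all regular domains, where redundant information first becomes an issue. Their samples are polynomial in the number of residuals of the target. They conclude by proposing their algorithm as the core of an interactive learner in the model of Angluin (1987). Polynomial learners of this kind exist for subsequential transducers (Vilar, 1996) and for tree automata (see Drewes, 2009).

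In this paper, we determine the cost of the proposed extension for *proper* learners, whose hypotheses are DTops with inspection. The number of queries cannot be polynomial, even in the number of residuals (Proposition 4). For a domain automaton with $n$ states and targets of size $m\ge n^n$, it is $2^{2^{\Theta(n\log n)}}m\log m$ in the worst case (Theorem 15). The lower bounds need no complexity assumption. In contrast, $O(m\log m)$ queries suffice if the domain is path-closed or if hypotheses may use regular look-ahead (Proposition 14). Our upper bounds place no limit on running time or hypothesis size.

The learning-theoretic tools are known. The adversary argument extends one of Angluin (1988). The majority-vote learner is that of Hegedűs (1995) and Hellerstein et al. (1996), and the parameter it needs is the consistency dimension (Balcázar et al., 2002; Chase and Freitag, 2020). Our contribution is to bound this parameter for DTops with regular inspection, from both sides and independently of the size of the transducers. Earlier work on top-down definability, such as Löding and Winter (2014) and Maneth and Seidl (2020), starts from a machine for the relation or transformation. We know of no earlier superpolynomial query lower bound for this class.

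### Running Example

A document consists of $\ell\ge1$ nested sections. Each section repeats the status $c\in\{0,1\}$ of the document, either after or before its subsection. For a word $w$ over $\{1,2\}$, let
$$s_{\varepsilon,c}=\mathit{end},\qquad s_{1w,c}=f(s_{w,c},\,c),\qquad s_{2w,c}=f(c,\,s_{w,c}).$$
The domain is $D_\ell=\{s_{w,c}\mid |w|=\ell,\ c\in\{0,1\}\}$.

No DTop computes the status $h(s_{w,c})=c$. To produce a single leaf, a DTop follows a single branch, and on some document this branch misses every copy of the status. However, a DTop can come very close. For $\sigma\in\{1,2\}^\ell$, let $\tau_\sigma$ follow the directions $\sigma$ and output the leaf it meets. Then $\tau_\sigma(s_{w,c})=c$ unless $w=\sigma$. A learner would discover $\sigma$ at once by proposing $h$, but $h$ is not a hypothesis it can propose.

## 2. Top-Down Tree Transducers and Queries

We follow the notation of Boiret et al. (2016). The set of trees over a ranked alphabet $F$ is $\mathcal T_F$. A *path* is a word of steps $fi$, each meaning "the current node has label $f$; go to its $i$-th child". We write $s\models u$ if the tree $s$ has the path $u$, and $u^{-1}s$ for the subtree reached. For a language $D$, let $u^{-1}D=\{u^{-1}s\mid s\in D,\ s\models u\}$. Logarithms are in base 2.

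A DTop $M=(Q,F,G,ax,rhs)$ has an axiom $ax$, which is a term over $G$ whose leaves may be *calls* $q\langle x_0\rangle$ with $q\in Q$. For each $q\in Q$ and $f\in F$ it has at most one rule $q(f(x_1,\dots,x_j))\to rhs(q,f)$, whose right-hand side is a term over $G$ with calls $q'\langle x_i\rangle$. Evaluating calls recursively gives partial functions $[\![M]\!]_q$ and, from the axiom, $[\![M]\!]$. The *size* of $M$ is $|Q|$ plus the number of nodes in its axiom and right-hand sides. Over fixed alphabets there are $2^{O(m\log m)}$ DTops of size at most $m$, up to renaming of states.

A DTopI is a pair $(M,D)$ and defines the restriction of $[\![M]\!]$ to $D$. A total function $\tau:D\to\mathcal T_G$ is *definable* if some $(M,D)$ defines it. Its size is the least size of such an $M$.

Domains are nonempty and given by deterministic bottom-up tree automata (DBTAs), which may be incomplete. A regular domain $D$ is *path-closed* if a deterministic top-down automaton recognizes it. In that case, replacing the subtree at $u$ in a tree of $D$ by any tree of $u^{-1}D$ gives a tree of $D$.

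A path $v$ is a *hole* of a nonempty set $T\subseteq\mathcal T_G$ if all trees of $T$ have the path $v$, but not all have the same symbol there. Cutting any tree of $T$ at the holes gives the largest common prefix $\sqcap T$. The *residual* $(u,v)^{-1}\tau$ is the set of pairs $(u^{-1}s,\,v^{-1}\tau(s))$. It is *aligned* if it is a function and $v$ is a hole of $\{\tau(s)\mid s\in D,\ s\models u\}$. These are the residuals counted by Boiret et al. (2016), and the states of their normal form are among them.

**Definition 1** *A* learner *is given a DBTA for $D$ and must output a DTopI for an unknown definable target $\tau:D\to\mathcal T_G$. It may ask two kinds of queries.*

- *A* membership query *is a tree $s$. The teacher returns $\tau(s)$, or "undefined" if $s\notin D$.*
- *An* equivalence query *is a DTopI, of any size and with any inspection. The teacher confirms that it defines $\tau$, or chooses a tree $s$ on which the two partial functions differ and returns it with $\tau(s)$.*

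Only queries are counted, in the worst case over the teacher's choices.

## 3. Sunflowers of Transformations

We first isolate what makes the running example hard.

**Definition 2** *A* sunflower *on $D$ consists of a function $h:D\to\mathcal T_G$ that is not definable, its* centre*, and a finite family $(\tau_\sigma)_{\sigma\in U}$ of definable functions on $D$, its* petals*, such that for each $s\in D$ at most one $\sigma$ satisfies $\tau_\sigma(s)\ne h(s)$.*

Each petal differs from the centre somewhere, so the petals are pairwise distinct.

We shall need many independent copies of a sunflower. Let $a,b$ be new unary symbols. For $\alpha\in\{a,b\}^*$, let $\alpha(s)$ be the tree that spells $\alpha$ from the root and continues with $s$. Given $J\subseteq I\subseteq\{a,b\}^*$ with $J$ finite, put $D^I=\{\alpha(s)\mid\alpha\in I,\ s\in D\}$. Fix an output constant $e$. For $\pi:J\to U$, define
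$$\tau_\pi(\alpha(s))=\begin{cases}\tau_{\pi(\alpha)}(s)&\text{if }\alpha\in J,\\ e&\text{otherwise.}\end{cases}$$

**Lemma 3** *A deterministic learner that identifies every $\tau_\pi$ on $D^I$ needs at least $|J|(|U|-1)$ queries in the worst case. A randomized learner that always halts with a correct result needs at least half as many in expectation.*

**Proof** We describe a teacher that consults $\pi$ only through tests "is $\pi(\alpha)=\sigma$?". Call $\alpha\in J$ *open* if no test on it has been positive.

Evaluating $\tau_\pi(\alpha(s))$ takes at most one test. A test is needed only if $\alpha$ is open and some petal $\tau_\sigma$ differs from $h$ on $s$. The value is then $\tau_\sigma(s)$ if $\pi(\alpha)=\sigma$, and $h(s)$ otherwise. This handles membership queries.

Given a hypothesis $H$, the teacher takes the first open $\alpha$. There is an $s\in D$ such that $H(\alpha(s))$ is undefined or differs from $h(s)$. Otherwise, running $H$ on the prefix $\alpha$ and taking the result as a new axiom would define $h$. The teacher evaluates $\tau_\pi(\alpha(s))$. If the value is $h(s)$, it returns $\alpha(s)$ as a counterexample. If not, a test was positive, and it moves to the next open index. When no index is open, the tests have determined $\pi$, and it gives any correct answer.

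Each query thus causes at most one negative test. The learner cannot stop while an open index has two untested candidates, since two different targets would fit the dialogue. Against a deterministic learner, let every test be negative unless it concerns the last candidate for its index. This forces $|U|-1$ negative tests per index.

Against a randomized learner, draw $\pi$ uniformly. Fix $\alpha$, the learner's coins and the other values of $\pi$. The candidates for $\alpha$ are then tested in a fixed order until a test is positive or one candidate remains. If $\pi(\alpha)$ is the $j$-th in this order, at least $j-1$ tests are negative. The mean is at least $(|U|-1)/2$, and we sum over $\alpha$. ■

**Proposition 4** *The domain $D_\ell$ has a DBTA with $2\ell+3$ states, and all its trees have $2\ell+1$ nodes. Each $\tau_\sigma$ has size $O(\ell)$ and at most $3\ell+1$ aligned residuals. A deterministic learner for these targets needs at least $2^\ell-1$ queries.*

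**Proof** The DBTA has one state per leaf symbol and one per pair of a height and a status. The function $\tau_\sigma$ is defined by the axiom $q_0\langle x_0\rangle$ and the rules
$$q_{i-1}(f(x_1,x_2))\to q_i\langle x_{\sigma_i}\rangle,\qquad q_i(c)\to c,\qquad q_\ell(\mathit{end})\to\mathit{end}$$
for $1\le i\le\ell$ and $c\in\{0,1\}$.

All aligned residuals have the form $(u,\varepsilon)^{-1}\tau_\sigma$. There are $2\ell+1$ paths $u$ that follow $\sigma$ except possibly in their last step. On trees with any other path $u$, the output is the status, so the residual depends only on the length of $u$. This gives at most $3\ell+1$ residuals.

Since all output symbols are constants, a DTop visits a single branch. While it reads $f$, its directions follow a fixed word. Truncate or extend this word to a word $w$ of length $\ell$. The DTop behaves identically on $s_{w,0}$ and $s_{w,1}$, so $h$ is not definable. Hence the $\tau_\sigma$ form a sunflower, and Lemma 3 applies with $I=J=\{\varepsilon\}$. ■

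This already excludes a learner that is polynomial in the domain automaton, the normal form, the number of residuals and the counterexamples together.

## 4. Domains that Count

In $D_\ell$, a transducer can descend for about $\ell$ steps before it loses access to the status. We now build a domain with $O(d)$ states in which it can descend for more than $d^d$ steps, but not forever.

**Definition 5** *A* coloured automaton *is a nondeterministic word automaton without final states, in which every initial state has one colour from $\{0,\dots,d-1\}$. A state $p$* holds *colour $c$ after a word $w$ if some run on $w$ leads from an initial state of colour $c$ to $p$. A word is* clean *if no state holds two colours after any of its prefixes, the word itself included.*

Using nondeterminism to detect errors in a long computation goes back to Meyer and Stockmeyer (1972). Here colours let one state store a digit in base $d$ rather than a bit, which accounts for the factor $\log n$ in our bound.

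**Lemma 6** *For every $d\ge3$ there is a coloured automaton over $\{1,2\}$ with $O(d)$ states and $d$ colours such that:*

1. *every clean word is shorter than $2d^{d+2}$;*
2. *there is a set $U$ of $2^{d^d}$ clean words, none of which is a prefix of another.*

**Proof** We first use four letters: `shift`, `keep`, `inc` and `zero`. The main states are $C_0,\dots,C_{d-1}$, $S_0,\dots,S_{d-1}$, $Y_1,\dots,Y_d$ and $T$. All but $T$ are initial. The states $C_j$ and $S_j$ have colour $j$, and every $Y_j$ has colour $0$.

We write $p':=p$ for a transition from $p$ to $p'$, since it copies the colours of $p$ to $p'$. The transitions are as follows, for all $j$ for which the states exist.

- Every letter has $C_j:=C_j$.
- The letter `shift` has $S_j:=S_{j+1}$ and $Y_j:=Y_j$.
- Each of `keep`, `inc` and `zero` has $S_j:=C_j$ and $Y_j:=Y_{j+1}$.
- In addition, `keep` has $Y_d:=Y_1$, and `zero` has $Y_d:=C_0$.
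- In addition, `inc` has $Y_d:=S_1$, $T:=Y_1$ and $T:=S_0$.

Call a word *well formed* if it meets two conditions:

- it has no $d-1$ consecutive shifts;
- with its shifts deleted, it is a prefix of a concatenation of *blocks* $\mathtt{keep}^i\,\mathtt{inc}\,\mathtt{zero}^{d-1-i}$, where $0\le i<d$.

Each condition is recognized by an incomplete deterministic automaton with $O(d)$ states, all accepting. We add these two automata, give their initial states colour $0$, and direct their missing transitions to $C_1$. As $C_1$ always holds colour $1$, every clean word is well formed. On well-formed words the added automata do not affect the main states.

Along a well-formed word, each $Y_j$ holds exactly one colour, and only $T$ can hold two. When the word read so far ends in exactly $j\le d-2$ shifts, $S_0$ holds $j$ and $S_1$ holds $j+1$. So a well-formed word is clean if and only if the number of shifts immediately before each `inc` equals the colour of $Y_1$ at that time.

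Read the colours $(y_1,\dots,y_d)$ of $Y_1,\dots,Y_d$ as a number in base $d$, with $y_1$ most significant. In a clean word, the block with parameter $i$ turns this number into
$$(y_1,\dots,y_i,\ y_{i+1}+1,\ 0,\dots,0),$$
which is larger. A clean word therefore has at most $d^d-1$ complete blocks. It has fewer than $d^{d+1}$ letters other than `shift`, and its length is less than $d^{d+2}$.

Conversely, counting from $0$ to $d^d-1$ in steps of one gives a clean word with $d^d-1$ blocks and with shifts only before `inc`. It contains $(d-1)(d^d-1)\ge d^d$ occurrences of `keep` or `zero`. Before each of them we may insert one `shift` or none, and the word stays clean. This gives at least $2^{d^d}$ words. All have the same number of letters other than `shift` and end in such a letter, so none is a prefix of another.

Finally, code the four letters by the four words $ij\in\{1,2\}^2$. Add non-initial states $(p,i)$ and transitions $p\xrightarrow{i}(p,i)$. Replace each transition from $p$ to $p'$ on the letter coded $ij$ by $(p,i)\xrightarrow{j}p'$. The state $(p,i)$ only receives the colours of $p$, so a word is clean exactly when its code is. Every binary word of even length is a code, and both claims follow. ■

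We now turn runs into trees. Fix the alphabets
$$F_0=\{f^{(2)},g^{(1)},\#^{(1)},a^{(1)},b^{(1)},e^{(0)}\},\qquad G_0=\{g^{(1)},e^{(0)},z^{(0)}\}.$$

**Proposition 7** *For every $d\ge3$ there are a domain $D$ over $\{f,g,\#,e\}$ with a DBTA of $O(d)$ states, and a sunflower on $D$ with outputs over $G_0$ and $2^{d^d}$ petals. Each petal $\tau_\sigma$ is defined by a DTop $M_\sigma$ of size $O(d^{d+4})$ whose axiom is a single call.*

**Proof** Take the automaton and the set $U$ of Lemma 6, and number the states $0,1,2,\dots$. For a number $p$, let $\bar p=g^p(e)$. Encode a run $\rho=p_0w_1p_1\cdots w_jp_j$ as a tree $[\rho]$ by
$$[p]=\#(\bar p),\qquad [p\,1\,\rho]=f([\rho],\bar p),\qquad [p\,2\,\rho]=f(\bar p,[\rho]).$$
This encoding is injective. Let $D$ consist of the encodings of runs that start in an initial state. A DBTA for $D$ needs two states for each $p$: one for the tree $\bar p$, and one for the encodings of runs starting in $p$.

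Let $h([\rho])=\bar c$, where $c$ is the colour of the first state of $\rho$. For $\sigma\in U$, let $\tau_\sigma([\rho])=z$ if $\sigma$ is a prefix of the word read by $\rho$, and $\tau_\sigma([\rho])=h([\rho])$ otherwise. A word has at most one prefix in $U$, so on each tree at most one $\tau_\sigma$ differs from $h$.

*The centre is not definable.* All symbols of $G_0$ have rank at most one, so a DTop visits a single branch. While it reads $f$, its directions follow a fixed word. Truncate or extend this word to length $2d^{d+2}$. The result is not clean. Hence, on one of its prefixes $w$, two runs lead from initial states of different colours to the same state $p$. Both encodings carry $f$ along $w$ and then the subtree $\#(\bar p)$. The DTop behaves identically on them, whereas $h$ does not.

*The petals are definable.* Let $\sigma=\sigma_1\cdots\sigma_L$. For $0\le i<L$, let $\nu_i(p)$ be the colour that $p$ holds after $\sigma_1\cdots\sigma_i$, if there is one. It is unique because $\sigma$ is clean. The DTop $M_\sigma$ has the axiom $q_0\langle x_0\rangle$. For $0\le i<L$ it has the following rules, whenever their right-hand sides exist:
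$$\begin{aligned}
q_i(f(x_1,x_2))&\to q_{i+1}\langle x_{\sigma_{i+1}}\rangle, &\qquad q_i(\#(x_1))&\to q_{i,0}\langle x_1\rangle,\\
q_{i,p}(g(x_1))&\to q_{i,p+1}\langle x_1\rangle, & q_{i,p}(e)&\to\overline{\nu_i(p)}.
\end{aligned}$$
The state $q_{i+1}$ has the same rules for $g$ and $e$ as $q_{i,0}$. The state $q_L$ outputs $z$ on $f$ and on $\#$.

If the word of $\rho$ starts with $\sigma$, the output is $z$. Otherwise, let $i<L$ be the length of its longest common prefix with $\sigma$. Either the run ends after $i$ steps or it continues in the other direction. In both cases $M_\sigma$ reads the tree $\bar p_i$ and outputs $\overline{\nu_i(p_i)}=h([\rho])$. There are $O(Ld)$ states and rules, each rule has size $O(d)$, and $L<2d^{d+2}$. ■

## 5. Local Consistency and Definability

We next show that no domain can hide a failure of definability much better than those of Section 4. Fix a domain $D$ with a DBTA of $n$ states, and let $k\ge2$ bound the ranks of the input symbols. A function $h:D\to\mathcal T_G$ is *$K$-consistent* with a set $\mathcal C$ of DTops if, on every set of at most $K$ trees of $D$, it agrees with some member of $\mathcal C$.

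**Theorem 8** *Let $B=n(n+1)^n$ and $K=4k^{B+1}+2$. If $h:D\to\mathcal T_G$ is $K$-consistent with a finite set $\mathcal C$ of DTops, then $h$ is definable. If $D$ is path-closed, the same holds with $K=2k+6$.*

The number $K$ depends neither on the number of transducers in $\mathcal C$ nor on their size. The centre of a sunflower is $(|U|-1)$-consistent with its petals. So, by Proposition 7, the order of growth $2^{2^{\Theta(n\log n)}}$ is optimal.

For the proof, fix $h$ and $\mathcal C$. Let $L_r$ be the set of trees that the DBTA evaluates to state $r$.

**Definition 9** *A* task *is a function $\varphi:E\to\mathcal T_G$ such that $E$ is a union of languages $L_r$ and two values of $\varphi$ have different root symbols. It is* flat *if it is constant on each $L_r\subseteq E$.*

*Let $E_f$ be the set of trees of $E$ with root $f$. A* demand *of $\varphi$ is a pair $(f,v)$ such that $E_f\neq\emptyset$ and $v$ is a hole of $\varphi(E_f)$. A* successor *for this demand is a residual $(fi,v)^{-1}\varphi$ that is a function.*

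A task has finitely many demands, and a demand has at most $k$ successors. Replacing a subtree by one with the same DBTA state does not change the state at the root. It follows that successors are tasks, and that successors of flat tasks are flat. Aligned residuals of $h$ are tasks, and their successors are again aligned residuals of $h$. Flat residuals also appear in the proof of Theorem 10 of Boiret et al. (2016), from which we take the idea of treating them separately.

A *piece* is a partial function $s\mapsto w^{-1}[\![N]\!]_q(s)$, where $N\in\mathcal C$, $q$ is a state of $N$, and $w$ is any output path. A task is *$j$-plausible* if, on every set of at most $j$ trees of its domain, some piece is defined and agrees with it.

We use the following fact twice.

> (∗) Suppose two trees arise from the same term by substituting trees for its calls. If both have the path $v$, with different symbols there, then some prefix of $v$ reaches a call of the term.

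**Lemma 10** *There are finitely many 3-plausible tasks.*

**Proof** There are finitely many possible domains. Fix one, $E$, and a tree $s_0\in E$. The set $\Psi$ of pieces defined on $s_0$ is finite. A 3-plausible task $\varphi$ on $E$ agrees with a member of $\Psi$ on any two trees, as we may add $s_0$ to them.

Let the *type* of $s\in E$ be the partial equivalence relation on $\Psi$ that relates $\psi$ and $\psi'$ when $\psi(s)$ and $\psi'(s)$ are defined and equal. The set $\Psi_s=\{\psi\in\Psi\mid\psi(s)=\varphi(s)\}$ is a class of this relation. If $s$ and $s'$ have the same type, then the classes $\Psi_s$ and $\Psi_{s'}$ intersect, so they coincide. Thus $\varphi$ is determined by a choice of one class for each of finitely many types. ■

**Lemma 11** *If $j\ge2$ and $\varphi$ is $(kj+2)$-plausible, then every demand of $\varphi$ has a $j$-plausible successor.*

**Proof** Suppose that the demand $(f,v)$ has none. For each child index $i$ of $f$, there is a set $Z_i\subseteq E_f$ of at most $j$ trees such that no piece $\psi$ satisfies
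$$\psi((fi)^{-1}s)=v^{-1}\varphi(s)\quad\text{for all }s\in Z_i.$$
Indeed, if $(fi,v)^{-1}\varphi$ is not a function, two trees suffice. Otherwise, take a set witnessing that it is not $j$-plausible, and extend each of its members to a tree of $E_f$.

To the union of the $Z_i$, add two trees of $E_f$ whose images have different symbols at $v$. Some piece $w^{-1}[\![N]\!]_q$ agrees with $\varphi$ on all these trees. By (∗), we can write $wv=v'w'$, where $v'$ reaches a call $q'\langle x_i\rangle$ in the rule of $N$ for $q$ and $f$. The piece $w'^{-1}[\![N]\!]_{q'}$ contradicts the choice of $Z_i$. ■

Each use of Lemma 11 loses a factor of about $k$. The next lemma shows that the loss does not accumulate on residuals that are not flat.

**Lemma 12** *An aligned residual $\varphi=(u,v)^{-1}h$ is $(K-4)$-plausible if $u=\varepsilon$, or $\varphi$ is not flat, or $D$ is path-closed.*

**Proof** In each case there are $s_1,s_2\in D$ with the path $u$ that differ only in the subtree at $u$ and satisfy $v^{-1}h(s_1)\ne v^{-1}h(s_2)$. If $\varphi$ is not flat, use two subtrees with the same DBTA state and different values. In the other two cases, any two subtrees with different values will do. Choose also $s_3,s_4\in D$ with the path $u$ whose images have different symbols at $v$.

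Let $Z\subseteq u^{-1}D$ have at most $K-4$ members. Extend each to a tree of $D$ that contains it at $u$. Some $N\in\mathcal C$ agrees with $h$ on these trees and on $s_1,\dots,s_4$.

Starting from the axiom of $N$, apply its rules at the proper ancestors of the node reached by $u$, and nowhere else. The resulting term is the same for all inputs with the path $u$. Each remaining call is on the subtree at $u$ or on a subtree disjoint from it. By (∗) applied to $s_3$ and $s_4$, we have $v=v'w$, where $v'$ reaches a call. This call cannot be on a disjoint subtree, since $s_1$ and $s_2$ would then give the same output at $v$. So it calls some state $q$ on the subtree at $u$, and $w^{-1}[\![N]\!]_q$ agrees with $\varphi$ on $Z$. ■

For flat tasks, we bound the number of steps that matter. Let $X_0$ be the set of all flat tasks. Let $X_{i+1}$ be the set of flat tasks for which every demand has a successor in $X_i$. These sets decrease, and we call their intersection $X_\infty$. A demand has finitely many successors, so every demand of a task in $X_\infty$ has a successor in $X_\infty$.

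**Lemma 13** *Every flat $(4k^B-2)$-plausible task belongs to $X_\infty$.*

**Proof** The numbers $j_i=4k^i-2$ satisfy $j_i\ge2$ and $j_{i+1}\ge kj_i+2$. By Lemma 11 and induction, every flat $j_i$-plausible task lies in $X_i$. It remains to show that $X_B=X_\infty$.

Consider a chain of distinct flat tasks, each a successor of the previous one. A successor of $\varphi$ for $(f,v)$ has the value set $\{v^{-1}t\mid t\in\varphi(E_f)\}$. If $v=\varepsilon$, this is a subset of $\varphi(E)$. If $v\ne\varepsilon$, all trees of $\varphi(E_f)$ have the same root symbol, so $\varphi(E_f)$ is a proper subset of $\varphi(E)$. Hence at each step the value set either stays the same or drops in cardinality.

A flat task has at most $n$ values, so at most $n$ value sets occur in the chain. Each belongs to at most $(n+1)^n$ flat tasks, since a flat task is a partial map from DBTA states to values. The chain therefore has at most $B$ members.

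For a flat task $\varphi\notin X_\infty$, let its *level* be the least $i$ with $\varphi\notin X_i$. Some demand of $\varphi$ has no successor in $X_{i-1}$. If $i\ge2$, this demand has a successor in $X_{i-2}$, because $\varphi\in X_{i-1}$. That successor has level $i-1$. Repeating the argument gives a chain of $i$ distinct tasks. Thus $i\le B$ and $\varphi\notin X_B$. ■

**Proof of Theorem 8** Call $(\varepsilon,v)^{-1}h$ *initial* if $v$ is a hole of $h(D)$. We find a finite set of tasks that contains the initial ones and a successor for every demand of each of its members.

If $D$ is path-closed, take all aligned residuals of $h$. They are $(2k+2)$-plausible by Lemma 12. The set is finite by Lemma 10, and it contains the required successors by Lemma 11.

In general, let $W$ consist of $X_\infty$ and the aligned residuals of $h$ that are not flat. By Lemmas 12 and 13, the initial tasks lie in $W$. A member of $W$ that is not flat is $(4k^{B+1}-2)$-plausible by Lemma 12. Each of its demands therefore has a $(4k^B-2)$-plausible successor by Lemma 11. This successor lies in $W$, by Lemma 13 if it is flat and by definition otherwise. Demands of tasks in $X_\infty$ have successors in $X_\infty$.

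Fix one such successor for each demand of each member of $W$, and keep the tasks reachable from the initial ones. By Lemma 10, only finitely many of these are not flat. A flat task has finitely many iterated successors, since they are flat and their values are subtrees of its own. So the reachable set is finite.

We finish with the usual earliest construction, taking the tasks of the finite set as states. The axiom is $\sqcap h(D)$, with a call to the corresponding initial task at each hole. For a state $\varphi$ with $E_f\neq\emptyset$, the right-hand side for $f$ is $\sqcap\varphi(E_f)$. At each hole $v$ it calls the chosen successor $(fi,v)^{-1}\varphi$ on $x_i$. By induction on the input, every state $\varphi$ computes $\varphi$ on its domain. Hence this DTop defines $h$ on $D$. ■

## 6. Learning from Queries

Theorem 8 ensures that a sufficiently large majority of DTops is again a DTop. This is what the majority-vote learner needs.

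**Proposition 14** *Over any fixed alphabets, targets of size at most $m$ can be learned with $O(K\,m\log m)$ queries, where $K$ is as in Theorem 8. Moreover, $O(m\log m)$ queries suffice, independently of $n$, if the domain is path-closed or if hypotheses may use regular look-ahead.*

**Proof** Let $V$ be the set of targets on $D$ of size at most $m$ that fit the answers so far. Initially $\log|V|=O(m\log m)$. Call $t$ the *majority value* of $s$ if more than $(1-1/K)|V|$ members of $V$ map $s$ to $t$.

If some $s\in D$ has no majority value, the learner asks for $\tau(s)$. At most $(1-1/K)|V|$ candidates remain.

Otherwise the majority values define a function $h$ on $D$. On any $K$ trees, fewer than $|V|$ candidates disagree with $h$, so $h$ is $K$-consistent with a finite set of DTops. By Theorem 8, the learner can submit $h$ as an equivalence query. A counterexample leaves fewer than $|V|/K$ candidates.

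A hypothesis is thus confirmed within $K\ln|V|+1$ queries. If $m$ is unknown, the learner doubles its estimate whenever $V$ becomes empty, which costs a constant factor. For path-closed domains, $K=2k+6$ is constant.

For look-ahead, annotate every input node with the DBTA states of its children. The annotated domain is path-closed, since a deterministic top-down automaton can check the annotation. The candidates remain definable on it, their number and the ranks are unchanged, and so $K=2k+6$ applies. A DTop on annotated trees is a DTop with regular look-ahead in the sense of Engelfriet (1977). ■

The proof describes a query strategy, and we make no claim about the cost of computing its moves.

Let $\mathcal Q(n,m)$ be the least number of queries that suffices for a deterministic learner over $F_0$ and $G_0$, on every domain with a DBTA of at most $n$ states and every target of size at most $m$.

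**Theorem 15** *There are constants $c_1,c_2>0$ such that, for all sufficiently large $n$ and all $m\ge n^n$,*
$$2^{2^{c_1n\log n}}\,m\log m\ \le\ \mathcal Q(n,m)\ \le\ 2^{2^{c_2n\log n}}\,m\log m .$$
*The lower bound also holds for the expected number of queries of randomized learners that always halt with a correct result.*

**Proof** The upper bound is Proposition 14.

For the lower bound, take the sunflower of Proposition 7 and $I=\{a,b\}^*$. The domain $D^I$ needs one more DBTA state than $D$, so at most $c_0d$ states for some constant $c_0\ge2$. Let $d=\lfloor n/c_0\rfloor$, so that $m\ge d^{2d}$. Put
$$\mu=\left\lfloor\frac{m}{d^{d+5}}\right\rfloor,\qquad
\beta=\max\left(1,\left\lfloor\frac{\log m}{2d^d}\right\rfloor\right),\qquad
J=\{a^ib^j\mid 0\le i<\mu,\ 1\le j\le\beta\}.$$

We claim that every $\tau_\pi$ has size at most $m$. The construction shares suffixes of tables, a standard device behind $m\log m$ bounds for finite automata (compare Ishigami and Tani, 1997).

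The transducer counts the leading $a$'s with $\mu$ states. On the first $b$ after $a^i$, it enters a state named by the tuple $(\pi(a^ib),\dots,\pi(a^ib^\beta))$. Each further $b$ deletes the first entry of the tuple. On $f$ or $\#$, a tuple state with first entry $\sigma$ acts as the initial state of $M_\sigma$. As soon as the index word is seen not to belong to $J$, the transducer outputs $e$.

There are at most $\mu$ tuple states. This is clear if $\beta=1$. If $\beta\ge2$, there are at most $2|U|^\beta\le2\sqrt m$ of them. In that case $m\ge2^{4d^d}$, so $2\sqrt m\le\mu$ for large $d$. Consequently at most $\mu$ of the transducers $M_\sigma$ are needed. The total size is $O(\mu d^{d+4})$, which is at most $m$ for large $d$. This proves the claim.

We have $\mu\ge m/(2d^{d+5})$ and $\beta\ge\log m/(4d^d)$. By Lemma 3, even a randomized learner needs at least
$$\frac{\mu\beta\,(|U|-1)}{2}\ \ge\ \frac{2^{d^d}-1}{16\,d^{2d+5}}\;m\log m\ \ge\ 2^{d^d/2}\,m\log m$$
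queries for large $d$. Since $d=\Theta(n)$, we have $d^d/2=2^{\Omega(n\log n)}$. ■

## 7. Conclusions

Passing from path-closed to regular domains costs proper query learners a factor of $2^{2^{\Theta(n\log n)}}$ in the worst case, for targets of size at least $n^n$. The cause is a phenomenon noticed by Boiret et al. (2016): a residual can be a function without being definable. Exposing such a residual can take doubly exponentially many examples. By Theorem 8, that many always suffice to refute any finite set of candidate transducers.

A polynomial interactive version of their algorithm must therefore restrict the domains, strengthen the teacher, or use richer hypotheses such as transducers with look-ahead. We have not determined the query complexity for all $m<n^n$, nor whether the bound of Proposition 14 can be met in polynomial time on each fixed domain.
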